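\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}

\title{Super-linear convergence of the element-wise RSAV algorithm\\ in every dimension, and its optimal order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a step-size rule for the element-wise relaxed scalar auxiliary variable (E-RSAV) algorithm of Zhang, Zhang, Shen and Lin that raises its linear convergence rate to a super-linear one in every dimension $m$. For an $L$-smooth function satisfying the Polyak--\L{}ojasiewicz inequality with constant $\mu$, the modified energies equal the original energy at all times, and every step contracts the objective gap by the factor $1-2\mu/(3L)$. If the Hessian is continuous, the convergence is super-linear from every starting point, even when the minimizers are not isolated. If the Hessian is Lipschitz, the R-order is at least $((1+\sqrt5)/2)^{1/m}$ per gradient evaluation, without using second derivatives. A variant that uses the Hessian has R-order $2^{1/m}$ per step, and we prove that no deterministic rule with bounded step sizes and local information guarantees a higher order.
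\end{abstract}

\section{Introduction}

Training a neural network and computing the equilibrium of a physical system both lead to an unconstrained minimization problem
\begin{equation}
\min_{x\in\R^m} f(x).
\end{equation}
Gradient descent treats it by applying the forward Euler scheme to the gradient flow
\begin{equation}
\frac{dx}{dt}=-\nabla f(x(t)).
\end{equation}
The flow dissipates $f$, but the Euler scheme is guaranteed to do so only for small steps. The invariant energy quadratization \cite{Yang} and scalar auxiliary variable (SAV) \cite{SXY} approaches dissipate a modified energy for all step sizes, and the relaxation step of \cite{JZZ} pulls this energy back toward the original one. Liu \& Tian \cite{LT} and Liu, Shen \& Zhang \cite{LSZ} built optimizers from these schemes. Zhang, Zhang, Shen \& Lin \cite{ZZSL} combined relaxation with one auxiliary variable per coordinate, which gives the element-wise RSAV (E-RSAV) algorithm.

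The main theorem of \cite[Section 3.4]{ZZSL} concerns E-RSAV with splitting operator $\mathcal L\equiv0$ and an $L$-smooth function $f\ge\delta>0$ that satisfies the Polyak--\L{}ojasiewicz (PL) inequality \cite{Polyak} with constant $\mu$. For step sizes in a window that involves a trajectory-dependent constant, it states that
\begin{equation}\label{old}
f(x^{n+1})-f^*\le(1-2\mu\gamma)\bigl(f(x^n)-f^*\bigr),\qquad \gamma<\frac{\delta^2}{8Lf(x^0)^2}.
\end{equation}
For $m=1$ the same paper obtains the order $(1+\sqrt5)/2$ from a secant step size, and it leaves the multivariate case open. Later work has enlarged the family of schemes that can be analyzed. Feng \& Liu \cite{FL} treat more general energies under a Kurdyka--\L{}ojasiewicz condition. Sagawa, Furihata \& Miyatake \cite{SFM} prove a linear rate under the PL inequality for scalar RSAV with a positive semi-definite splitting operator and small steps. Zhang, Zhang \& Lin \cite{ZZL} prove local linear convergence of a pullback-corrected scheme with momentum.

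Whether step sizes alone can produce a super-linear rate is also an old question for gradient descent. The Barzilai--Borwein rule \cite{BB}, which is the usual multivariate secant step size, can be super-linear on two-dimensional quadratics, but it fails to be so on an open set of quadratic problems in each dimension $m\ge4$ \cite{LJH}. Fletcher's limited memory method \cite{Fletcher} takes sweeps of reciprocal Ritz values and is R-linearly convergent on quadratics \cite{CG}. Super-linear convergence of cyclic Ritz rules is studied in \cite{Gu}. Under the PL inequality, super-linear rates are known for regularized Newton methods, which change the search direction; see \cite{RB}. We have not found in the literature a step-size rule with a guaranteed order above one for non-quadratic PL functions in all dimensions, or a determination of the best possible order.

We leave the E-RSAV update unchanged, with $\mathcal L\equiv0$, and choose only the scalar step sizes $\Delta t_n$. The rule needs $L$, but not $\mu$ or $\delta$. The relaxation parameter may be any $\psi\in(1/2,1)$, which includes the value $0.95$ recommended in \cite{ZZSL}. Our results are the following.
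\begin{enumerate}
\item Under the hypotheses on $f$ used for \eqref{old}, all modified energies equal the original energy, and the contraction in \eqref{old} holds with $\gamma=1/(3L)$ (Theorem \ref{thm:linear}).
\item If $f$ is also $C^2$, the convergence is super-linear from every starting point. With a Lipschitz Hessian the order is at least $(1+\sqrt5)/2$ per $m$ gradient evaluations, after an explicitly bounded initial phase. Neither convexity nor a nonsingular Hessian is needed (Theorem \ref{thm:super}).
\item For $\nu$-H\"older Hessians, the best order per step that a rule with bounded step sizes and local information can guarantee is exactly $(1+\nu)^{1/m}$. Without continuity of the Hessian, no such rule is always super-linear (Theorem \ref{thm:lower} and Corollary \ref{cor:opt}).
\end{enumerate}

Several ingredients are classical. On a quadratic, a step equal to a reciprocal eigenvalue removes one eigencomponent of the gradient, and sweeps of such steps are the basis of \cite{Fletcher}. Recovering a Jacobian from $m$ differences goes back to Wolfe \cite{Wolfe}, and Gragg \& Stewart \cite{GS} use auxiliary evaluations when the differences become nearly dependent. Symmetrized secant matrices are used to select step sizes in \cite{Fletcher,FH}. Our lower bound is a resisting-oracle argument in the sense of \cite{NY}. The new ingredients are a pivoting rule that keeps the steps both dissipative and uniformly independent, and a construction that forces $m$ steps for each squaring of the error.

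Section 2 describes the algorithm. Section 3 proves the energy identity and the linear rate, and Section 4 proves the super-linear rates. Section 5 determines the optimal order, and Section 6 concludes.

\section{The E-RSAV and spectral E-RSAV algorithms}

Norms are Euclidean for vectors and spectral for matrices, and $\mathbb B(x,\rho)$ is the closed ball of radius $\rho$ about $x$. Throughout the paper, $\nabla f$ is $L$-Lipschitz, $f^*=\inf f\ge\delta>0$, and the PL inequality holds with a constant $\mu\in(0,L]$. Thus
\begin{equation}\label{PL}
2\mu\bigl(f(x)-f^*\bigr)\le\norm{\nabla f(x)}^2\le2L\bigl(f(x)-f^*\bigr).
\end{equation}
The left inequality is the PL inequality, and the right one follows from smoothness and $f(x-\nabla f(x)/L)\ge f^*$. We write $\kappa=L/\mu$.

\subsection{The E-RSAV scheme}

Let $\psi\in(0,1)$, $g^n=\nabla f(x^n)$ and $r_i^0=\sqrt{f(x^0)}$. With $\mathcal L\equiv0$ and step sizes $\Delta t_n>0$, the scheme of \cite{ZZSL} is, for $i=1,\dots,m$,
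\begin{align}
\tilde r_i^{n+1}&=\frac{r_i^n}{1+a_i^n},\qquad a_i^n=\frac{\Delta t_n(g_i^n)^2}{2f(x^n)},\label{s1}\\
x_i^{n+1}&=x_i^n-\Delta t_n\frac{\tilde r_i^{n+1}}{\sqrt{f(x^n)}}\,g_i^n,\label{s2}\\
r_i^{n+1}&=\min\Bigl\{f(x^{n+1}),\ (\tilde r_i^{n+1})^2+\frac{\psi}{\Delta t_n}(x_i^{n+1}-x_i^n)^2\Bigr\}^{1/2}.\label{s3}
\end{align}
Formula \eqref{s3} is the relaxation step in closed form. Indeed, that step selects, among the points between $\tilde r_i^{n+1}$ and $\sqrt{f(x^{n+1})}$ whose square does not exceed the second entry of the minimum, the one nearest to $\sqrt{f(x^{n+1})}$.

We call a state $(x,r)$ \emph{consistent} if every modified energy $r_i^2$ equals the original energy $f(x)$. From a consistent state with gradient $g$, the step of size $\Delta t=1/\beta$ has the increment $d$ given by
\begin{equation}\label{incr}
d_i=-\frac{g_i}{\beta+b_i},\qquad b_i=\frac{g_i^2}{2f(x)}.
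\end{equation}

\subsection{E-RSAV with spectral step sizes}

For $\psi\in(1/2,1)$ we set
\[
\sigma=\min\{\psi,2/3\},\qquad \zeta=\sigma-\tfrac12\in(0,\tfrac16],\qquad \theta=1-\zeta .
\]
Since $2\sigma\theta=1+\zeta-2\zeta^2$, we have
\begin{equation}\label{par}
\theta\ge\tfrac56,\qquad 1+\tfrac23\zeta\le2\sigma\theta\le\tfrac43 .
\end{equation}
Let $D(x,d)=f(x+d)-f(x)-\nabla f(x)^Td$. For a square matrix $X$, let $\Pi(X)$ be obtained from $(X+X^T)/2$ by moving each eigenvalue to the nearest point of $[0,L]$. Weyl's inequality gives
\begin{equation}\label{clip}
\norm{\Pi(X)-H}\le2\norm{X-H}\quad\text{for every symmetric $H$ with } 0\preceq H\preceq LI .
\end{equation}

The algorithm works in sweeps. Sweep $k$ draws its step sizes from the eigenvalues of a matrix $B_k$, and the gradients it meets are used to build $B_{k+1}$. Below, $x$ is always the current iterate and $g=\nabla f(x)$.

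\begin{algorithm}[Spectral E-RSAV, or SE-RSAV]\label{alg}
Given $x^0$, $L$ and $\psi\in(1/2,1)$, set $r_i^0=\sqrt{f(x^0)}$ and $B_0=LI$. For $k=0,1,2,\dots$ do the following.
\begin{enumerate}
\item \emph{Start.} Set $z^k=x$ and $J=\emptyset$. Write $B_k=\sum_j\beta_jv_jv_j^T$ with orthonormal $v_1,\dots,v_m$, and set $S=[v_1,\dots,v_m]$.
\item \emph{Pivot steps.} Repeat (a)--(c).
\begin{enumerate}
\item Set $u=g/\norm g$ and $\bar\beta=u^TB_ku$. Among the indices $j$ with $\beta_j\ge\theta\bar\beta$, let $p$ maximize $|v_j^Tu|$. If $\bar\beta=0$ or $p\in J$, go to Step 3.
\item Compute $d$ from \eqref{incr} with $\beta=\beta_p$. Go to Step 3 unless both
\begin{align}
D(x,d)&\le\sigma\theta\bar\beta\norm d^2,\label{T1}\\
|(S^{-1}d)_p|&\ge\tfrac12|v_p^Tu|\,\norm d.\label{T2}
\end{align}
\item Set $y_p=(\nabla f(x+d)-g)/\norm d$, replace column $p$ of $S$ by $d/\norm d$, and add $p$ to $J$. Take the step \eqref{s1}--\eqref{s3} with $\Delta t=1/\beta_p$.
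\end{enumerate}
\item \emph{Safeguard.} If $L(f(z^k)-f(x))<2^m\norm g^2$, take $m-|J|$ steps with $\Delta t=1/L$.
\item \emph{Update.} For $j\notin J$, set $y_j=(\nabla f(x+hv_j)-g)/h$ with $h=\norm g/(2L)$. Set $Y=[y_1,\dots,y_m]$ and $B_{k+1}=\Pi(YS^{-1})$.
\end{enumerate}
The \emph{Hessian variant} replaces Step 4 by $B_{k+1}=\Pi(\nabla^2f(x))$.
\end{algorithm}

If a gradient vanishes at an iterate, that iterate is a global minimizer and we stop. We assume in Sections 3 and 4 that this does not occur.

The index $p$ exists because $\bar\beta\le\max_j\beta_j$. Splitting $\bar\beta=\sum_j\beta_j(v_j^Tu)^2$ according to whether $\beta_j<\theta\bar\beta$ gives $\bar\beta\le\theta\bar\beta+mL(v_p^Tu)^2$. Hence
\begin{equation}\label{pivot}
(v_p^Tu)^2\ge\frac{\zeta\bar\beta}{mL}.
\end{equation}
The column exchange in (c) multiplies $\det S$ by $(S^{-1}d)_p/\norm d$. By \eqref{T2} and \eqref{pivot}, $S$ therefore stays invertible.

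If Step 2 takes no step, the safeguard is triggered, so each sweep contains between $1$ and $m$ steps. Each step costs one gradient evaluation, and the tests cost none. A sweep thus uses at most $2m$ gradient evaluations, and at most $m$ if the safeguard is not triggered. It uses at most $m+1$ values of $f$.

\section{Convergence analysis of the SE-RSAV scheme}

\subsection{Agreement of the modified and the original energy}

We first show that every step of Algorithm \ref{alg} preserves consistency. For a single auxiliary variable under full relaxation, a curvature condition with this effect is given in \cite{ZZL}.

\begin{lemma}\label{lem:step}
Let $(x,r)$ be consistent, let $0<\beta\le L$, and let $d$ be given by \eqref{incr}. Suppose that $D(x,d)\le\sigma\beta\norm d^2$, which is always true for $\beta=L$. Then the step of size $1/\beta$ leads to a consistent state, and
\begin{equation}\label{dec}
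f(x)-f(x+d)\ge\frac{\norm g^2}{3\min\{L,\ \beta+\norm g^2/(2\delta)\}}.
\end{equation}
\end{lemma}

\begin{proof}
The claim about $\beta=L$ follows from $D(x,d)\le L\norm d^2/2$. By hypothesis, $f(x)-f(x+d)\ge\sum_ic_i$, where
\[
c_i=-g_id_i-\sigma\beta d_i^2=\frac{(1-\sigma)\beta+b_i}{(\beta+b_i)^2}\,g_i^2\ge\frac{\beta+3b_i}{3(\beta+b_i)^2}\,g_i^2\ge0 .
\]
We have $b_i\le L$ by \eqref{PL}, so $(\beta+b_i)^2\le L(\beta+3b_i)$ and $c_i\ge g_i^2/(3L)$. Also $c_i\ge g_i^2/(3(\beta+b_i))$ and $b_i\le\norm g^2/(2\delta)$. Summing over $i$ proves \eqref{dec}.

From \eqref{s1} and \eqref{incr}, $\tilde r_i=\sqrt{f(x)}+g_id_i/(2\sqrt{f(x)})$, so $\tilde r_i^2\ge f(x)+g_id_i$. Since all the $c_j$ are non-negative, for each $i$ we get
\[
f(x+d)\le f(x)-c_i\le\tilde r_i^2+\psi\beta d_i^2 .
\]
The minimum in \eqref{s3} therefore equals $f(x+d)$.
\end{proof}

\subsection{Global linear convergence}

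\begin{theorem}\label{thm:linear}
For every $x^0$, both variants of Algorithm \ref{alg} satisfy $(r_i^n)^2=f(x^n)$ for all $i$ and $n$, and
\begin{equation}\label{lin}
f(x^{n+1})-f^*\le\Bigl(1-\frac{2\mu}{3L}\Bigr)\bigl(f(x^n)-f^*\bigr).
\end{equation}
The iterates converge to a global minimizer $x^*$. After $N$ gradient evaluations, not counting the one at $x^0$, the current iterate $x$ satisfies
\begin{equation}\label{linN}
f(x)-f^*\le q^{-N/2}\bigl(f(x^0)-f^*\bigr),\qquad q=1+\frac{2}{3\kappa}.
\end{equation}
\end{theorem}

\begin{proof}
A pivot step has $0<\theta\bar\beta\le\beta_p\le L$ and satisfies \eqref{T1}, and a safeguard step has $\beta=L$. By induction, Lemma \ref{lem:step} applies to every step. This gives consistency, and \eqref{dec} and \eqref{PL} give \eqref{lin}.

In particular, each step divides the gap $f-f^*$ by at least $q$. We claim that
\begin{equation}\label{sweeplin}
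f(z^{k+1})-f^*\le q^{-m}\bigl(f(z^k)-f^*\bigr).
\end{equation}
If the safeguard is triggered, the sweep has $m$ steps and this is clear. Otherwise the test in Step 3 and \eqref{PL} give
\[
f(z^k)-f^*\ge(1+2^{m+1}/\kappa)\bigl(f(z^{k+1})-f^*\bigr),
\]
and we use $(1+t)^m\le1+2^mt$ for $t\in[0,1]$. A sweep costs at most $2m$ evaluations, and all its steps precede the evaluations in Step 4. This proves \eqref{linN}.

The algorithm is invariant under the change of variables $x\mapsto\sqrt L\,x$, so we may now take $L=1$. Put $\eps(x)=\sqrt{2(f(x)-f^*)}$. Then
\begin{equation}\label{eps}
\kappa^{-1/2}\eps(x)\le\norm{\nabla f(x)}\le\eps(x),\qquad \eps(x^{n+1})\le\Bigl(1-\frac1{3\kappa}\Bigr)\eps(x^n).
\end{equation}
The left side of \eqref{dec} is at most $\kappa\norm g^2/2$. Hence every step taken has $\beta\ge2/(3\kappa)-\norm g^2/(2\delta)$. Once $\eps(x^n)^2\le\delta/(3\kappa)$, we obtain $\beta\ge1/(2\kappa)$ and $\norm{x^{n+1}-x^n}\le2\kappa\eps(x^n)$. Summing the geometric series shows that $x^n$ converges to a point $x^*$, and that
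\begin{equation}\label{tail}
\Delta t_n\le2\kappa\quad\text{and}\quad\norm{x^n-x^*}\le6\kappa^2\eps(x^n)\qquad\text{whenever } \eps(x^n)^2\le\frac{\delta}{3\kappa}.
\end{equation}
By continuity, $f(x^*)=f^*$.
\end{proof}

\section{Super-linear convergence in the multivariate case}

In this section $f$ is $C^2$. We keep the normalization $L=1$, except in the statement of Theorem \ref{thm:super}. Let $H=\nabla^2f(x^*)$, so that $0\preceq H\preceq I$. Define
\[
K=\frac{16m\kappa^2}{\zeta}\ge96m\kappa^2,\qquad \eps_k=\eps(z^k),\qquad U_k=\mathbb B(x^*,8\kappa^2\eps_k),
\]
and
\[
w_k=\max_{x\in U_k}\norm{\nabla^2f(x)-H}+\frac{\eps_k^2}{\delta}.
\]
By Theorem \ref{thm:linear}, $w_k$ decreases to zero.

\subsection{Accuracy of the secant matrix}

Suppose that $w_k\le1/K$. Let $x$ be an iterate of sweep $k$, the endpoints included, with gradient $g$, and let $u=g/\norm g$. By \eqref{eps} and \eqref{tail}, $\mathbb B(x,2\kappa\norm g)\subset U_k$. Taylor's formula then gives, for $\norm d\le2\kappa\norm g$,
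\begin{equation}\label{taylor}
\norm{\nabla f(x+d)-g-Hd}\le w_k\norm d,\qquad |2D(x,d)-d^THd|\le w_k\norm d^2 .
\end{equation}
For $d=-\kappa g$, the PL inequality gives $f(x+d)-f(x)\ge f^*-f(x)\ge-\kappa\norm g^2/2$. This says that $2D(x,d)\ge\norm d^2/\kappa$, and so
\begin{equation}\label{ray}
u^THu\ge\frac1\kappa-w_k .
\end{equation}
This inequality will take the place of positive definiteness of $H$.

Next let $d$ be given by \eqref{incr} with $\beta\ge1/(2\kappa)$. We have $\beta d_i+g_i=b_ig_i/(\beta+b_i)$ and $b_i\le w_k/2$. Hence
\begin{equation}\label{dir}
\norm d\le2\kappa\norm g,\qquad\norm{\beta d+g}\le\kappa w_k\norm g,\qquad\Bigl\|\frac d{\norm d}+u\Bigr\|\le2\kappa w_k .
\end{equation}
Together with \eqref{taylor} and $\norm H\le1$, this yields
\begin{equation}\label{curv}
\Bigl|\frac{2D(x,d)}{\norm d^2}-u^THu\Bigr|\le5\kappa w_k .
\end{equation}

The next lemma shows that $B_{k+1}$ is accurate whether or not $B_k$ is.

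\begin{lemma}\label{lem:secant}
Suppose that $w_k\le1/K$. At every stage of sweep $k$, the rows of $S^{-1}$ have norm at most $K^{|J|}$. Moreover,
\[
\norm{B_{k+1}-H}\le K^{m+1}w_k .
\]
\end{lemma}

\begin{proof}
Consider a pivot step that is taken. It has $\beta_p\ge1/(2\kappa)$ by \eqref{tail}. From \eqref{par}, \eqref{T1}, \eqref{curv} and \eqref{ray},
\[
\tfrac43\bar\beta\ge\frac{2D(x,d)}{\norm d^2}\ge\frac1\kappa-6\kappa w_k\ge\frac2{3\kappa},
\]
so $\bar\beta\ge1/(2\kappa)$. By \eqref{pivot},
\begin{equation}\label{big}
\bar\beta\ge\frac1{2\kappa}\quad\text{implies}\quad|v_p^Tu|\ge\Bigl(\frac{\zeta}{2m\kappa}\Bigr)^{1/2}\ge\frac2K .
\end{equation}
By \eqref{T2}, each column exchange thus multiplies $|\det S|$ by at least $1/K$, and $|\det S|\ge K^{-|J|}$. The columns of $S$ are unit vectors, so Cramer's rule and Hadamard's inequality give $|(S^{-1}a)_j|\le\norm a/|\det S|$ for all $a$ and $j$. This is the first claim.

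By \eqref{taylor}, every column of $Y-HS$ in Step 4 has norm at most $w_k$. Writing $(Y-HS)S^{-1}$ as a sum of $m$ rank-one matrices, we get $\norm{YS^{-1}-H}\le mK^mw_k$. The second claim follows from \eqref{clip} and $2m\le K$. For the Hessian variant it follows directly from \eqref{clip}.
\end{proof}

\subsection{Error reduction in one sweep}

\begin{lemma}\label{lem:sweep}
Suppose that $\alpha_k:=\norm{B_k-H}+w_k\le1/K$. Then the test \eqref{T1} never fails in sweep $k$, and
\[
\eps_{k+1}\le K^{2m+1}\alpha_k\eps_k .
\]
If $\alpha_k\le K^{-3m-1}$, the safeguard is not triggered.
\end{lemma}

\begin{proof}
At each pass through Step 2(a), \eqref{ray} and \eqref{par} give
\begin{equation}\label{betalow}
\bar\beta\ge\frac1\kappa-\alpha_k\ge\frac3{5\kappa},\qquad\beta_p\ge\theta\bar\beta\ge\frac1{2\kappa}.
\end{equation}
So \eqref{dir} and \eqref{curv} apply to every trial increment. Since $5\kappa\alpha_k\le5\zeta/(16\kappa)\le\frac23\zeta\bar\beta$,
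\[
\frac{2D(x,d)}{\norm d^2}\le\bar\beta+5\kappa\alpha_k\le\bigl(1+\tfrac23\zeta\bigr)\bar\beta\le2\sigma\theta\bar\beta .
\]
Thus \eqref{T1} holds.

Next we bound the gradient components that have already served as pivots. Let $P=\sum_{j\in J}v_jv_j^T$, and mark the values after a pivot step by $+$. By \eqref{taylor} and \eqref{dir},
\[
\norm{g^+-(I-B_k/\beta_p)g}\le\alpha_k\norm d+\norm{d+g/\beta_p}\le4\kappa^2\alpha_k\eps_k .
\]
We also have $P^+(I-B_k/\beta_p)=(I-B_k/\beta_p)P$ and $\norm{I-B_k/\beta_p}\le2\kappa$. Therefore
\[
\norm{P^+g^+}\le2\kappa\norm{Pg}+4\kappa^2\alpha_k\eps_k .
\]
Initially $P=0$, and there are at most $m$ pivot steps. Hence, throughout Step 2,
\begin{equation}\label{killed}
\norm{Pg}\le4\kappa^2(2\kappa)^m\alpha_k\eps_k .
\end{equation}

Now let $x$ be the iterate at which Step 2 ends. By \eqref{betalow} and \eqref{big}, $|v_p^Tu|\ge2/K$ there. Either $p\in J$, or $p\notin J$ and \eqref{T2} fails. In the first case, $\norm g\le K\norm{Pg}$. In the second case, $|J|\le m-1$. The vectors $v_j$ with $j\notin J$ are still columns of $S$, so $(S^{-1}(I-P)u)_p=v_p^Tu$. We decompose
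\[
\frac d{\norm d}=-(I-P)u-Pu+\Bigl(\frac d{\norm d}+u\Bigr)
\]
and use Lemma \ref{lem:secant} and \eqref{dir} to find
\[
\tfrac12|v_p^Tu|>\frac{|(S^{-1}d)_p|}{\norm d}\ge|v_p^Tu|-K^{m-1}\bigl(\norm{Pu}+2\kappa w_k\bigr).
\]
It follows that $1\le K^m(\norm{Pu}+2\kappa w_k)$. In both cases, then,
\[
\norm g\le K^m\bigl(\norm{Pg}+2\kappa\alpha_k\eps_k\bigr).
\]
Combining this with \eqref{eps} and \eqref{killed}, we obtain
\[
\eps_{k+1}\le\eps(x)\le6\kappa^2\cdot\sqrt\kappa\,(2\kappa)^m\cdot K^m\alpha_k\eps_k\le K^{2m+1}\alpha_k\eps_k .
\]
If $\alpha_k\le K^{-3m-1}$, then $\eps_k\ge K^m\eps(x)$. Thus $f(z^k)-f(x)\ge\frac12(K^{2m}-1)\eps(x)^2\ge2^m\norm g^2$, and the safeguard is not triggered.
\end{proof}

\subsection{Super-linear convergence rate of SE-RSAV}

We say that a sequence of errors has \emph{R-order at least} $\lambda>1$ if it is $O(\exp(-c\lambda^n))$ for some $c>0$.

\begin{theorem}\label{thm:super}
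Let $f\in C^2(\R^m)$ be $L$-smooth, satisfy the PL inequality with constant $\mu$, and be bounded below by $\delta>0$. Let $\psi\in(1/2,1)$. For every $x^0$ and both variants of Algorithm \ref{alg}, the following hold in addition to Theorem \ref{thm:linear}.
\begin{enumerate}
\item[(i)] The ratio $(f(z^{k+1})-f^*)/(f(z^k)-f^*)$ tends to zero, and $\norm{x^n-x^*}^{1/n}\to0$.
\item[(ii)] Suppose that $\norm{\nabla^2f(x)-\nabla^2f(x^*)}\le M\norm{x-x^*}^\nu$ for all $x$, with $M>0$ and $\nu\in(0,1]$. Set $E=\min\{\delta,L(L/M)^{2/\nu}\}$, and
\[
\omega=\frac{1+\sqrt{1+4\nu}}2\ \text{ for Algorithm \ref{alg}},\qquad\omega=1+\nu\ \text{ for its Hessian variant}.
\]
There is a number
\[
N_0\le C\kappa\Bigl(\frac m\nu\log K+\log\Bigl(2+\frac{f(x^0)-f^*}E\Bigr)\Bigr),
\]
with $C$ an absolute constant, such that after $N\ge N_0$ gradient evaluations the current iterate $x$ satisfies
\begin{equation}\label{main}
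f(x)-f^*\le E\exp\bigl(-\omega^{(N-N_0)/m}\bigr).
\end{equation}
In particular, $f(x^n)-f^*$ and $\norm{x^n-x^*}$ have R-order at least $\omega^{1/m}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The quantity $E$ is invariant under the rescaling, so let $L=1$. Suppose that $k\ge1$ and $w_{k-1}\le K^{-4m-3}$. Lemma \ref{lem:secant} gives $\alpha_k\le K^{m+2}w_{k-1}\le K^{-3m-1}$. By Lemma \ref{lem:sweep}, sweep $k$ costs at most $m$ gradient evaluations, and
\begin{equation}\label{rec}
\eps_{k+1}\le K^{3m+3}w_{k-1}\eps_k .
\end{equation}
For the Hessian variant, $\alpha_k\le3w_k$ by \eqref{clip}, so \eqref{rec} holds with $w_k$ in place of $w_{k-1}$. Since $w_k\to0$, we have $\eps_{k+1}/\eps_k\to0$. A sweep has at most $m$ steps, so (i) follows from \eqref{tail}.

For (ii), put $\tau_k=K^{(4m+4)/\nu}\eps_k/\sqrt E$. If $\tau_k\le1$, then
\begin{equation}\label{wtau}
w_k\le(8\kappa^2+1)\bigl(\eps_k/\sqrt E\bigr)^\nu\le K^{-4m-3}\tau_k^\nu .
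\end{equation}
Let $k_0$ be the first index with $\tau_{k_0}\le e^{-1}$. From \eqref{sweeplin} and $\log q\ge2/(5\kappa)$ we get $\tau_k\le\tau_0e^{-mk/(5\kappa)}$. Hence
\[
mk_0\le m+5\kappa\bigl(1+\max\{0,\log\tau_0\}\bigr),
\]
and $N_0=2mk_0+3m$ obeys the stated bound.

Let $\ell_j=-\log\tau_{k_0+j}$, so that $\ell_1\ge\ell_0\ge1$. For $j\ge1$, \eqref{rec} and \eqref{wtau} give $\ell_{j+1}\ge\ell_j+\nu\ell_{j-1}$. For the Hessian variant they give $\ell_{j+1}\ge(1+\nu)\ell_j$. In either case, $\ell_j\ge\omega^{j-1}$ by induction.

The sweeps $0,\dots,k_0$ cost at most $2m(k_0+1)$ gradient evaluations, and each later sweep costs at most $m$. After $N\ge N_0$ evaluations the algorithm has therefore reached $z^{k_0+j}$ for some $j$ with $j-1\ge(N-N_0)/m$. Since $f(z^k)-f^*\le E\tau_k^2$ and $f$ decreases along the iterates, \eqref{main} follows. The last assertion follows from \eqref{tail}, because each step costs one gradient evaluation.
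\end{proof}

\begin{remark}
For $m=1$, the step size eventually equals $(x^n-x^{n-1})/(f'(x^n)-f'(x^{n-1}))$. Because the states are consistent, this is the step size of \cite[Section 4.1]{ZZSL}, and for $\nu=1$ we recover the order $(1+\sqrt5)/2$ found there.
\end{remark}

\begin{remark}
Let $m_*$ be the rank of $H$. By \eqref{betalow} and Weyl's inequality, a late sweep has at most $m_*$ pivots. Counted in steps, the R-order in (ii) is thus at least $\omega^{1/m_*}$.
\end{remark}

\section{Optimal order of convergence}

\subsection{Local step-size rules}

Let $\mathcal F_0$ be the class of $1$-smooth, $\frac14$-strongly convex functions $f\ge1$ on $\R^m$. For $\nu\in(0,1]$, let $\mathcal F_\nu$ consist of the $C^2$ functions in $\mathcal F_0$ with $\norm{\nabla^2f(x)-\nabla^2f(y)}\le\norm{x-y}^\nu$ for all $x,y$. These functions satisfy our standing assumptions with $L=\delta=1$ and $\mu=\frac14$.

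\begin{definition}
A \emph{local rule} on $\mathcal F_\nu$ is a deterministic choice of the step sizes in \eqref{s1}--\eqref{s3} with two properties. First, $0<\Delta t_n\le T$ for a constant $T$ independent of $f$ and $n$. Second, $\Delta t_n$ depends on $f$ only through its restriction to
\[
\bigcup_{j\le n}\mathbb B\bigl(x^j,\tfrac12\norm{\nabla f(x^j)}\bigr).
\]
A run that reaches the minimizer stays there.
\end{definition}

Such a rule may use unlimited memory and computation, derivatives of any order at the iterates, and any number of finite differences near them. The obstruction to fast convergence comes from the following lemma. Let $Q$ be the $m\times m$ tridiagonal matrix with diagonal entries $\frac12$ and off-diagonal entries $\frac1{16}$. Then $\frac38I\preceq Q\preceq\frac58I$.

\begin{lemma}\label{lem:poly}
There is $c_1=c_1(m,T)\in(0,1]$ such that $\norm{\pi(Q^{1/2}\Xi Q^{1/2})}\ge c_1$ for every diagonal matrix $\Xi$ with $0\preceq\Xi\preceq I$ and every polynomial $\pi(\lambda)=\prod_{j=1}^{m-1}(1-t_j\lambda)$ with $t_j\in[0,T]$.
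\end{lemma}

\begin{proof}
By compactness, it suffices to show that $\pi(A)\ne0$ for $A=Q^{1/2}\Xi Q^{1/2}$. If $\Xi$ is singular, then $\pi(0)=1$ is an eigenvalue of $\pi(A)$. Otherwise $A$ is similar to $\Xi^{1/2}Q\Xi^{1/2}$. This matrix is symmetric and tridiagonal with nonzero off-diagonal entries, so it has $m$ distinct eigenvalues. They cannot all be roots of $\pi$.
\end{proof}

\subsection{Lower bound for the error}

The idea is to move the minimizer slightly when the iterates first come close to it. Lemma \ref{lem:poly} shows that $m-1$ further steps cannot remove the error so created.

\begin{theorem}\label{thm:lower}
Let $m\ge1$, $\psi\in(0,1)$, $\nu\in[0,1]$ and $x^0\in\R^m$. For every local rule on $\mathcal F_\nu$ there are a function $f\in\mathcal F_\nu$, with minimizer $x^*$, and a constant $C$ such that, for all $n\ge0$,
\[
\norm{x^n-x^*}\ge
\begin{cases}
\exp\bigl(-C(1+\nu)^{n/m}\bigr),&\nu>0,\\
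\exp\bigl(-C(n+1)\bigr),&\nu=0.
\end{cases}
\]
\end{theorem}

\begin{proof}
\emph{Perturbations.} Let $\Lambda=20(1+T)^m$. Fix a $C^\infty$ function $\chi$ that equals $1$ on $\mathbb B(0,\frac12)$ and is supported in the open unit ball. We use functions of the form
\begin{equation}\label{bump}
\phi(x)=-\chi\Bigl(\frac{x-z}R\Bigr)\,s^TQ(x-\bar x),\qquad\norm{\bar x-z}\le R\le1,\quad\norm s\le c_0R^{1+\nu}.
\end{equation}
By the product rule, we can fix $c_0\in(0,1/\Lambda]$ so small that the $j$th derivative of every such $\phi$ has norm at most $R^{2+\nu-j}/8$, for $j=0,1,2,3$. Then $\norm{\nabla^2\phi}\le\frac18$, and for $\nu>0$,
\[
\norm{\nabla^2\phi(x)-\nabla^2\phi(y)}\le\tfrac14R^\nu\min\{1,\norm{x-y}/R\}\le\tfrac14\norm{x-y}^\nu .
\]
Moreover, $\nabla^2\phi$ vanishes outside the annulus $R/2<\norm{x-z}<R$. Define radii by
\begin{equation}\label{radii}
\rho_{k+1}=c_2\rho_k^{1+\nu},\qquad c_2=\frac{c_0c_1}{16\sqrt m\,\Lambda^{2m}},
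\end{equation}
where $\rho_0\in(0,1]$ is a small constant fixed below.

We start from $f_0(x)=2+\frac12x^TQx$ and $x_0^*=0$. We shall construct points $x_k^*$ and functions $f_{k+1}=f_k+\phi_k$, where $\phi_k$ has the form \eqref{bump} with $z=x_k^*$ and $R=R_k\le\rho_k$, and where
\begin{equation}\label{nest}
\mathbb B(x_{k+1}^*,\rho_{k+1})\subset\mathbb B(x_k^*,R_k/2).
\end{equation}
By \eqref{nest}, the annuli are disjoint, so at most one $\nabla^2\phi_k$ is nonzero at any point. Hence $\frac14I\preceq\nabla^2f_k\preceq\frac34I$, and for $\nu>0$ the H\"older constant of $\nabla^2f_k$ is at most $\frac12$. Also $\sum_k\sup|\phi_k|\le1$. Thus each $f_k$ belongs to $\mathcal F_\nu$. We maintain two further properties:
\begin{enumerate}
\item[(a)] on $\mathbb B(x_k^*,\rho_k)$ we have $\nabla f_k(x)=Q(x-x_k^*)$, so that $x_k^*$ minimizes $f_k$;
\item[(b)] the run on $f_k$ satisfies $\norm{x^n-x_k^*}\ge4\rho_k$ for all $n<km$.
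\end{enumerate}
Both hold for $k=0$. Since $\norm{\nabla f_k(x)}\le\norm{x-x_k^*}$, for every $R>0$ we have
\begin{equation}\label{blind}
\mathbb B\bigl(x,\tfrac12\norm{\nabla f_k(x)}\bigr)\cap\mathbb B(x_k^*,R)=\emptyset\qquad\text{if }\norm{x-x_k^*}\ge4R .
\end{equation}

\emph{Choice of $\phi_k$.} Consider the $m$ iterates $x^{km},\dots,x^{km+m-1}$ of the run on $f_k$. The $m+1$ shells
\[
\{x:\ 4R/\Lambda\le\norm{x-x_k^*}<4R\},\qquad R=\rho_k\Lambda^{-j},\quad j=0,\dots,m,
\]
are disjoint, so one of them contains none of these iterates. Let $R=R_k$ be its parameter. By \eqref{radii}, $\rho_{k+1}\le R/16$. If all $m$ iterates are at distance at least $4R$ from $x_k^*$, take $\phi_k=0$ and $x_{k+1}^*=x_k^*$. Then \eqref{nest}, (a) and (b) are immediate.

Otherwise, let $t$ be the first of these indices with $\norm{x^t-x_k^*}<4R/\Lambda$. By (b) and the choice of the shell,
\begin{equation}\label{far}
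\norm{x^n-x_k^*}\ge4R\qquad\text{for all }n<t .
\end{equation}
Let $\Xi=\operatorname{diag}\bigl(r_i^t/\sqrt{f_k(x^t)}\bigr)$, so that $0\preceq\Xi\preceq I$ by \eqref{s3}. Let $u_1,\dots,u_m$ be orthonormal eigenvectors of $A=Q^{1/2}\Xi Q^{1/2}$. Put $h=c_0R^{1+\nu}/(2\sqrt m)$ and $s=hQ^{-1/2}\sum_l\pm u_l$, with the signs chosen so that
\begin{equation}\label{signs}
|u_l^TQ^{1/2}(x^t-x_k^*-s)|\ge h,\qquad l=1,\dots,m.
\end{equation}
Then $\norm s\le c_0R^{1+\nu}\le R/\Lambda$. Define $\phi_k$ by \eqref{bump} with this $s$ and with $\bar x=x^t$, and set $x_{k+1}^*=x_k^*+s$. The inclusion \eqref{nest} holds. On $\mathbb B(x_k^*,R/2)$ we have $\nabla f_{k+1}(x)=Q(x-x_{k+1}^*)$, which gives (a).

\emph{Verification of (b).} By \eqref{blind} and \eqref{far}, the runs on $f_k$ and $f_{k+1}$ have the same iterates $x^0,\dots,x^t$. They also have the same $r^t$ and the same function value at $x^t$, because $\phi_k(x^t)=0$. From now on we consider the run on $f_{k+1}$, and write $e^n=x^n-x_{k+1}^*$ and $\xi_i^n=r_i^n/\sqrt{f_{k+1}(x^n)}\in(0,1]$.

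For $n<t$, \eqref{far} gives $\norm{e^n}\ge3R\ge4\rho_{k+1}$. By \eqref{s2}, $\norm{e^{n+1}}\le(1+T)\norm{e^n}$. Since $\norm{e^t}\le5R/\Lambda$, it follows that $\norm{e^n}\le R/4$ for $t\le n\le t+m-1$. These iterates therefore lie in $\mathbb B(x_k^*,R/2)$, where the scheme reads
\[
e_i^{n+1}=e_i^n-\frac{\Delta t_n\xi_i^n}{1+a_i^n}(Qe^n)_i,\qquad
\xi_i^{n+1}=\min\Biggl\{1,\ \xi_i^n\frac{\sqrt{1+2\psi a_i^n}}{1+a_i^n}\sqrt{\frac{f_{k+1}(x^n)}{f_{k+1}(x^{n+1})}}\Biggr\}.
\]
In the following estimates the implied constants depend only on $m$ and $T$. Along these iterates, $a_i^n=O(R^2)$ and the ratios of function values are $1+O(R^2)$. Hence $\xi_i^n=\xi_i^t+O(R^2)$ and $e^{n+1}=(I-\Delta t_n\Xi Q)e^n+O(R^3)$. For $t\le n\le t+m-1$ we obtain
\[
Q^{1/2}e^n=\pi_n(A)\,Q^{1/2}e^t+O(R^3),\qquad\pi_n(\lambda)=\prod_{j=t}^{n-1}(1-\Delta t_j\lambda).
\]
The polynomial $\pi_n$ has at most $m-1$ factors. Whatever step sizes the rule chooses, \eqref{signs} and Lemma \ref{lem:poly} give
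\[
\norm{e^n}\ge\norm{Q^{1/2}e^n}\ge c_1h-O(R^3).
\]
We have $h\ge c_0R^2/(2\sqrt m)$ and $R\le\rho_0$. So $\rho_0$ can be fixed, independently of $k$, to make the last term at most $c_1h/2$. Then $\norm{e^n}\ge c_1h/2\ge4\rho_{k+1}$ by \eqref{radii}. Since $t\ge km$, this proves (b) for $k+1$.

\emph{Passage to the limit.} The series $\sum_k\phi_k$ converges uniformly together with its first derivatives, and also with its second derivatives if $\nu>0$. Hence $f=\lim f_k$ belongs to $\mathcal F_\nu$. Its minimizer is $x^*=\lim x_k^*$, which lies in every ball $\mathbb B(x_k^*,\rho_k)$. Outside that ball, $f=f_k$. By (b) and \eqref{blind}, the runs on $f$ and $f_k$ agree for $n<km$, and so $\norm{x^n-x^*}\ge3\rho_k$ for these $n$. By \eqref{radii}, $\log(1/\rho_k)$ is $O((1+\nu)^k)$ if $\nu>0$, and $O(k+1)$ if $\nu=0$. Taking $k=\lfloor n/m\rfloor+1$ finishes the proof.
\end{proof}

\begin{corollary}\label{cor:opt}
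Let $m\ge1$, $\psi\in(1/2,1)$ and $\nu\in(0,1]$. The largest R-order that a local rule can guarantee for E-RSAV on $\mathcal F_\nu$ is exactly $(1+\nu)^{1/m}$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:lower} excludes any larger order. To attain this order with a local rule, we must remove the test \eqref{T1}, which evaluates $f$ at a trial point. On $\mathcal F_\nu$ we have $\kappa=4$, $E=1$ and $\eps(x)\le2\norm{\nabla f(x)}$. Take steps of size $1$ until
\[
2K^{(4m+4)/\nu}\norm{\nabla f(x)}\le e^{-1}.
\]
By Lemma \ref{lem:step}, this happens after finitely many steps, at a consistent state. From there run the Hessian variant, starting with $B_0=\nabla^2f(x)$. The proofs in Sections 3 and 4 hold for any $B_0$ with $0\preceq B_0\preceq I$.

This run has $\tau_0\le e^{-1}$, so \eqref{wtau} gives $\alpha_k\le3w_k\le1/K$ for every $k\ge0$. By Lemma \ref{lem:sweep}, the test \eqref{T1} never fails, and omitting it does not change the run. The resulting rule is local with $T=4$. By Theorem \ref{thm:super}, it has R-order at least $(1+\nu)^{1/m}$.
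\end{proof}

\begin{remark}
Setting $a_i^n=b_i=0$ and $\xi_i^n=1$ in the proofs gives the same rates and the same optimal order for plain gradient descent, $x^{n+1}=x^n-\Delta t_n\nabla f(x^n)$.
\end{remark}

\section{Conclusions}

With a suitable choice of its scalar step size, E-RSAV dissipates the original energy and contracts the objective gap by $1-2\mu/(3L)$ at every step. On $C^2$ functions satisfying the PL inequality it converges super-linearly in every dimension, which settles the multivariate question left open in \cite{ZZSL}. For Lipschitz Hessians, the golden-ratio order of the univariate secant rule holds per $m$ gradient evaluations, and order $2$ per $m$ steps is the exact limit for local rules.

These results concern variable step sizes and exact arithmetic, and we report no numerical experiments. The rule stores $O(m^2)$ numbers, and our bound on the initial phase grows like $m\kappa\log(m\kappa)$, so it is not aimed at very large problems. We have not determined the best order per gradient evaluation for rules that use no second derivatives.

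\end{document}
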